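# Generalized Linear Programming Can Take Exponentially Many Iterations on Non-Convex Polynomial Programs in One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti, Shapiro and Wagner showed that generalized linear programming, given bounded dual prices, solves the Lagrangean dual whether or not the primal problem is convex. We show that convexity can nevertheless make an exponential difference to its speed. Consider polynomial programs of degree $D$ with $m$ constraints on $[0,1]^n$, with $n$ fixed, data bounded by one, and a starting point having slack $1/2$ in every constraint. One exact Lagrangean minimizer is added per iteration and no column is dropped. For convex data, accuracy $\varepsilon$ is reached in a number of iterations polynomial in $m$, $D$ and $\log(1/\varepsilon)$. For non-convex data, we construct problems with $n=1$ and $D=O(m)$ on which every run from two prescribed starting points needs more than $2^{m/2}$ iterations to reach an accuracy $2^{-O(m^2)}$. A variant with $m$ and $D$ polylogarithmic in $1/\varepsilon$ needs $\varepsilon^{-n/2}$ iterations, up to logarithmic factors, and this exponent is best possible.

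## 1. Introduction

Generalized linear programming, or column generation, grew out of the decomposition principle of Dantzig and Wolfe [5]. Dantzig [4; Chapter 24] proved that it converges on convex programs. Magnanti, Shapiro and Wagner [12] observed that the proof survives without convexity: every limit point of the dual prices is optimal in the Lagrangean dual, even when there is a duality gap.

Our purpose is to determine whether the efficiency of the algorithm survives as well. The question has content only if the number $n$ of primal variables is taken into account, since convexification turns any problem with $m$ constraints into a convex one in $m+1$ variables. We therefore fix $n$, take polynomial data of degree $D$ on the unit cube, and let $m$ and $D$ grow. Under the normalization of Section 2, we prove three statements.

1. If the data are convex, every run reaches accuracy $\varepsilon$ in $O\big((mD^3\log(2D/\varepsilon))^n\big)$ iterations.
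2. There are non-convex problems in one variable, of degree $O(m)$ and with coefficients of $O(m^2)$ bits, on which every run from two prescribed points needs more than $2^{m/2}$ iterations to reach an accuracy $2^{-O(m^2)}$.
3. For problems with $m=O(\log(1/\varepsilon))$ and $D=O(\log^4(1/\varepsilon))$, the worst case is $\varepsilon^{-n/2}$ iterations up to logarithmic factors. The algorithm can be forced, in effect, to enumerate a uniform grid.

The lower bounds apply to both the master value and the Lagrangean bound, however ties are broken. They are due to the algorithm, since the ellipsoid method solves the same duals with a number of Lagrangean minimizations polynomial in $m$ and $\log(1/\varepsilon)$ [13; Section 3.2].

The paper is arranged as follows. Section 2 defines the algorithm and gives an elementary upper bound. Section 3 treats the convex case. Section 4 builds a binary counter from linear inequalities on the prices, and Section 5 embeds it in a polynomial program. Section 6 carries the results over to phase one. Some remarks and an appendix on polynomial weights complete the paper.

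The closest earlier lower bounds known to us are Nemirovski's example and its variants for the cutting plane method of Kelley [9], which is the dual form of the algorithm; see [7; Chapter XV] and [13; Section 3.3]. They give exponential growth in the dimension, and powers of $1/\varepsilon$. However, they rely on unfavorable choices among tied master solutions, and the exponential growth uses an index set of growing dimension. Our examples leave the algorithm no useful choice, and an interval suffices. Klein and Young [11] prove lower bounds for all methods of Dantzig-Wolfe type, but those bounds are polynomial in $m$.

The algorithm is also the exchange method of Blankenship and Falk [1] for a linear semi-infinite program. Known rates use curvature or nondegeneracy assumptions; see Wolfe [17], Oustry and Cerulli [14], and Flinth, de Gournay and Weiss [6]. The last authors remark that, without such assumptions, nothing evidently prevents an exchange method from refining its grid uniformly. Seidel and Küfer [15] use the tangents of one parabola to show that convergence may be only linear. Our counter couples many such parabolas, with geometrically decreasing costs in the manner of Klee and Minty [10].

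## 2. Statement of the Algorithm and a Lemma

Let $X=[0,1]^n$, and let $f,g_1,\dots,g_m$ be polynomials of total degree at most $D$, where $D\ge1$. The primal problem is

$$\min f(x)\quad\text{s.t. } g(x)\le0,\ x\in X. \tag{2.1}$$

Put $L(x,u)=f(x)+ug(x)$ and $L(u)=\min_{x\in X}L(x,u)$. The dual value is $d=\sup_{u\ge0}L(u)$.

The algorithm starts from a finite set $X_1\subset X$. At iteration $K$ it solves the master problem

$$d^K=\min\Big\{\sum_{x\in X_K}\lambda_xf(x):\ \sum_{x\in X_K}\lambda_xg(x)\le0,\ \sum_{x\in X_K}\lambda_x=1,\ \lambda\ge0\Big\}.$$

By linear programming duality,

$$d^K=\max_{u\ge0}\ \min_{x\in X_K}L(x,u). \tag{2.2}$$

Let $u^K$ be any maximizer in (2.2), and let $x^K$ be any global minimizer of $L(\cdot,u^K)$ on $X$. Then $L(u^K)\le d\le d^K$. The algorithm stops if the *gap* $a^K=d^K-L(u^K)$ is zero. Otherwise it continues with $X_{K+1}=X_K\cup\{x^K\}$. A *run* is any sequence produced in this way.

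We call the problem, together with $X_1$, *normalized* if $|f|\le1$ and $|g_i|\le1$ on $X$, and some $x^\circ\in X_1$ has $g_i(x^\circ)\le-1/2$ for all $i$. In that case $-1\le d^K\le L(x^\circ,u^K)\le1-\frac12\sum_iu_i^K$, so

$$u^K\in U=\Big\{u\ge0:\ \sum_iu_i\le4\Big\}. \tag{2.3}$$

We use Markov's inequality [2; Section 5.1]: a univariate polynomial $\psi$ of degree at most $D$ satisfies

$$\max_{[0,1]}|\psi'|\le2D^2\max_{[0,1]}|\psi|. \tag{2.4}$$

We also use the fact that a cube of side $a$ contains at most $(1+a/\theta)^n$ points whose mutual distances in the maximum norm are at least $\theta$.

Partition $X$ into its $3^n$ relatively open faces. Since $x^K$ is a minimizer,

$$\nabla_xL(x^K,u^K)\cdot(y-x^K)\ge0\quad\text{for all }y\in X, \tag{2.5}$$

with equality if $y$ and $x^K$ lie in the same open face. The following benchmark is a form of the standard second order discretization estimate (see Still [16]).

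**Lemma 2.1:** Let $0<\varepsilon\le1$. In any run on a normalized problem, at most $(15nD^2/\sqrt\varepsilon)^n$ iterations have $a^K\ge\varepsilon$.

**Proof:** By (2.3), $|L(\cdot,u^K)|\le5$ on $X$. By (2.4), its second partial derivatives are bounded by $20D^4$. Suppose $a^K\ge\varepsilon$, $k<K$, and $x^k,x^K$ lie in the same open face. Since $L(x^k,u^K)\ge d^K$, Taylor's formula gives

$$\varepsilon\le L(x^k,u^K)-L(x^K,u^K)\le10n^2D^4\|x^k-x^K\|_\infty^2 .$$

Each face therefore receives at most $(1+4nD^2/\sqrt\varepsilon)^n$ such points. ∥

## 3. The Convex Case

For a polynomial $p$ that is convex on $X$, write

$$B(y,x)=p(y)-p(x)-\nabla p(x)\cdot(y-x).$$

This is non-negative for $x,y\in X$. The next lemma compares these remainders at different base points. Comparisons of this kind are familiar in harmonic analysis (Bruna, Nagel and Wainger [3]). We need constants that are polynomial in $D$.

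**Lemma 3.1:** Let $p$ have degree at most $D$ and be convex on $X$.

(i) $B(x,y)\le D^2B(y,x)$ for all $x,y\in X$.

(ii) Let $x^*\in X$, $\eta>0$ and $S=\{y\in X:B(y,x^*)\le\eta\}$. If $x\in S$, $v\in S-S$ and $0\le\theta\le1/(4D^2)$, then $B(x+\theta v,x)\le16D^4\theta^2\eta$.

**Proof:** (i) On $[0,1]$, the polynomial $\psi(t)=B(x+t(y-x),x)$ lies between $0$ and $\psi(1)$. Applying (2.4) to $\psi-\psi(1)/2$ gives

$$B(x,y)+B(y,x)=\psi'(1)\le D^2\psi(1)=D^2B(y,x).$$

(ii) The set $S$ is convex. Write $v=z-z'$ with $z,z'\in S$, and let $\varphi$ be any polynomial of degree at most $D$. For $y\in S$, apply (2.4) on the segments from $y$ to $z$ and from $y$ to $z'$. This shows that $\max_S|\partial_v\varphi|\le4D^2\max_S|\varphi|$.

Now take $\varphi=B(\cdot,x^*)$ and iterate, obtaining $|\partial_v^k\varphi(x)|\le(4D^2)^k\eta$ for every $k$. Since $\varphi-p$ is affine,

$$B(x+\theta v,x)=\sum_{k\ge2}\frac{\theta^k}{k!}\partial_v^k\varphi(x)\le\eta\sum_{k\ge2}\frac{(4D^2\theta)^k}{k!}\le16D^4\theta^2\eta.\quad\|$$

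**Theorem 3.2:** Suppose the problem is normalized and $f,g_1,\dots,g_m$ are convex on $X$. Let $0<\varepsilon\le1$. In any run, the number of iterations with $a^K\ge\varepsilon$ is at most

$$\big(200\,n^2D^3(m+1)\log_2(16D^2/\varepsilon)\big)^n. \tag{3.1}$$

**Proof:** Put $g_0=f$ and $u_0^K=1$, and let $B_i$ be the remainder of $g_i$. Let $x^*$ solve (2.1). By convexity, the average $\sum\lambda_xx$ of a master solution is feasible and has cost at most $d^K$. Hence $L(x^*,u^K)\le f(x^*)\le d^K$. With (2.5), this gives

$$\sum_{i=0}^mu_i^KB_i(x^*,x^K)\le a^K. \tag{3.2}$$

If $k<K$ and $x^k,x^K$ lie in the same open face, then $L(x^k,u^K)\ge d^K$ gives

$$\sum_{i=0}^mu_i^KB_i(x^k,x^K)\ge a^K. \tag{3.3}$$

Consider an iteration with $a^K\ge\varepsilon$. Let $\eta_i$ be the least of the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ for which $x^K$ belongs to

$$S_i(\eta_i)=\{y\in X:B_i(y,x^*)\le\eta_i\}.$$

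By (2.4), $B_i\le4D^2$ on $X\times X$. Thus each $\eta_i$ has at most $J=\log_2(16D^2/\varepsilon)$ possible values. Lemma 3.1(i) gives $\eta_i\le\varepsilon+2D^2B_i(x^*,x^K)$, so by (2.3) and (3.2),

$$\sum_{i=0}^mu_i^K\eta_i\le5\varepsilon+2D^2a^K\le7D^2a^K.$$

Put $\theta=1/(11D^3)$. For every $k$ as in (3.3),

$$x^k-x^K\notin\theta\big(S_i(\eta_i)-S_i(\eta_i)\big)\quad\text{for some }i. \tag{3.4}$$

Otherwise Lemma 3.1(ii) would bound the left side of (3.3) by $112D^6\theta^2a^K<a^K$.

It remains to count. Each set $E=S_i(\eta)-S_i(\eta)$ is compact, convex and symmetric, with non-empty interior. Choose $n$ vectors of $E$ with largest absolute determinant, and attach to the pair $(i,\eta)$ the $n$ coordinate functionals of this basis (Auerbach's construction). By Cramer's rule they are bounded by one in absolute value on $E$. Moreover, $E$ contains every vector on which all of them are at most $1/n$ in absolute value. Over all pairs we obtain a fixed collection of at most $n(m+1)J$ functionals.

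Iteration $K$ uses the functionals attached to $(0,\eta_0),\dots,(m,\eta_m)$. Each satisfies $|\ell(x^K-x^*)|\le1$. Among them choose $\ell_1,\dots,\ell_n$ with largest absolute determinant. The others are combinations of these with coefficients in $[-1,1]$, so (3.4) implies

$$\max_j|\ell_j(x^k-x^K)|>\theta/n^2 .$$

Define the *type* of $K$ to be the open face of $x^K$ together with the set $\{\ell_1,\dots,\ell_n\}$. Since $\binom Nn\le(eN/n)^n$, there are at most $(3e(m+1)J)^n$ types. Within one type, the vectors $(\ell_j(x^K-x^*))_j$ lie in $[-1,1]^n$ and are $\theta/n^2$ apart. Hence a type contains at most $(23n^2D^3)^n$ iterations. Multiplying gives (3.1). ∥

## 4. A Binary Counter in the Dual Prices

Our counter has $r$ levels. Each level holds two outer approximations of the same paraboloid, evaluated at a point determined by the earlier levels. At a new point both are too low by one. They are corrected in turn, so their difference takes the values $0,1,0$. This difference is the binary digit that steers the later levels.

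Fix integers $n,\rho\ge1$ and put

$$r=n\rho,\qquad m=2r,\qquad R=n2^\rho,\qquad\Lambda=100R^2 .$$

Note that $2\le2r\le R$. For $u\in\mathbb R^m$ and $j=1,\dots,r$, define the linear functions

$$b_j=6ru_j,\qquad Y_{2j-1}=6rR^2u_{r+j},\qquad Y_{2j}=Y_{2j-1}+b_j .$$

The $Y_s$ determine $u$. The indices $s=2j-1$ and $s=2j$ have *level* $j$. Whenever $s$ and $j$ occur together, $j$ is the level of $s$. We write $|\cdot|$ for the Euclidean norm.

Define $z_j=z_j(u)\in\mathbb R^n$ as follows. Set $z_1=0$, and obtain $z_{j+1}$ from $z_j$ by doubling coordinate number $\lceil j/\rho\rceil$ and adding $b_j$ to it. Thus $z_j$ is linear in $b_1,\dots,b_{j-1}$. With $\Delta_j(u,u')=\sum_{s\le2j}|Y_s(u)-Y_s(u')|$ and $\Delta_0=0$, we have

$$|z_j(u)-z_j(u')|\le R\,\Delta_{j-1}(u,u'). \tag{4.1}$$

When $b_1\cdots b_{j-1}$ is a binary word $v$, write $z(v)$ for $z_j$. Its coordinates are the integers written in binary by successive groups of at most $\rho$ letters of $v$. Hence $|z(v)|\le R-1$, and distinct words of equal length give distinct integer points. Order the words of each length lexicographically. If $z(v)\ne0$, lowering a positive coordinate by one gives $z(v')$ for some $v'<v$.

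The cost and the inequalities of the counter are given by

$$c(u)=\sum_{j=1}^r\Lambda^{-j}(Y_{2j-1}+Y_{2j}),\qquad q_s(t,u)=Y_s-1-2t\cdot z_j+|t|^2\quad(t\in\mathbb R^n).$$

Both are affine in $u$, and

$$q_s(t,u)=|t-z_j|^2+\mu_s(u),\qquad\text{where }\mu_s(u)=Y_s-1-|z_j|^2. \tag{4.2}$$

A *list* $T=(T_1,\dots,T_{2r})$ consists of finite subsets of the ball $|t|\le R$. Given a list, let $H_s(z)$ be the largest of $0$ and the numbers $1+2t\cdot z-|t|^2$ with $t\in T_{2j-1}\cup T_s$. This function is $2R$-Lipschitz. Define prices $u[T]$, level by level, by

$$Y_s=H_s(z_j).$$

Since $H_{2j}\ge H_{2j-1}\ge0$, we have $u[T]\ge0$. Also $q_s(t,u[T])\ge0$ for all $t\in T_s$. The first lemma shows that $u[T]$ minimizes $c$ under these inequalities, and does so stably.

**Lemma 4.1:** Suppose $u\ge0$, $\alpha\ge0$, and $q_s(t,u)\ge-\alpha$ for all $s$ and all $t\in T_s$. Then

$$\Delta_r(u,u[T])\le2\Lambda^r\big(c(u)-c(u[T])+\alpha\big).$$

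**Proof:** Put $e_s=Y_s(u)-Y_s(u[T])$ and $\Delta_j=\Delta_j(u,u[T])$. The hypotheses imply $Y_s(u)\ge H_s(z_j(u))-\alpha$. By (4.1), $e_s\ge-\alpha-2R^2\Delta_{j-1}$, and so

$$|e_s|\le e_s+2\alpha+4R^2\Delta_{j-1}.$$

Let $E=\sum_s\Lambda^{-j}|e_s|$. Then $\sum_j\Lambda^{-j}\Delta_{j-1}\le E/(\Lambda-1)$. Multiplying the last display by $\Lambda^{-j}$ and summing over $s$ gives

$$E\le c(u)-c(u[T])+\frac{4\alpha+8R^2E}{\Lambda-1}\le c(u)-c(u[T])+\alpha+\frac E2 .$$

Finally, $\Delta_r\le\Lambda^rE$. ∥

The states of the counter are the binary words $w=w_1\cdots w_k$ with $0\le k\le r$. To each we attach a list $T(w)$. In its definition, $v$ ranges over the words of length $j-1$.

- If $j\le k$, then $T_{2j-1}=\{z(v):v<w_1\cdots w_{j-1}\}$. The set $T_{2j}$ is the same, with $z(w_1\cdots w_{j-1})$ added when $w_j=1$.
- If $j>k$, then $T_{2j-1}=T_{2j}=\{z(v):v_1\cdots v_k\le w\}$.

Write $u^w=u[T(w)]$. The successor of a non-empty word is defined by

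$$(v0)^+=v10\cdots0\ \text{ (padded to length }r),\qquad(v1)^+=v .$$

Starting from the word of $r$ zeros, whose list is empty, this rule traverses the binary tree in postorder. It visits all $2^{r+1}-2$ non-empty words before the empty one.

**Lemma 4.2:** Let $w$ have length $k$.

(i) At $u^w$ we have $b=(w_1,\dots,w_k,0,\dots,0)$, and each $\mu_s(u^w)$ is $0$ or $-1$. If $k=0$, all are $0$. If $k\ge1$, the largest $s$ with $\mu_s(u^w)=-1$ is $s(w)=2k-w_k$.

(ii) If $k\ge1$, then $T(w^+)$ is obtained from $T(w)$ by adding $z_k(u^w)$ to $T_{s(w)}$.

**Proof:** (i) We use induction on the level, together with the identity

$$H_s(z)=1+|z|^2-\min\{1+|z|^2,\ \operatorname{dist}(z,T_{2j-1}\cup T_s)^2\}.$$

In $T(w)$ we have $T_{2j-1}\subseteq T_{2j}$. Suppose $b_1,\dots,b_{j-1}$ have the stated values. If $z_j\in T_s$, then $\mu_s=0$. If not, then $T_s$ consists of the points of the smaller words. Either $z_j=0$ and $T_s$ is empty, or $z_j$ is at distance exactly one from $T_s$. In both cases $\mu_s=-1$.

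It follows that $(\mu_{2j-1},\mu_{2j})$ equals $(-1,w_j-1)$ for $j\le k$ and $(0,0)$ for $j>k$. Since $b_j=\mu_{2j}-\mu_{2j-1}$, the induction continues.

(ii) The levels $j<k$ do not change, and level $k$ changes as stated. Consider a word $v'$ of length $j-1\ge k$. If $w=v0$, its first $k$ letters are at most $v0$ exactly when $v'<v10\cdots0$. If $w=v1$, its first $k$ letters are at most $v1$ exactly when its first $k-1$ letters are at most $v$. So the levels $j>k$ do not change either. ∥

Polynomial data will reproduce the counter only approximately. The permitted errors depend on the level, but not on the number of iterations. Put

$$\tau_j=\Lambda^{j-r-2},\qquad j=0,\dots,r.$$

A list *approximates* $w$ if it arises from $T(w)$ by moving each point of level $j$ a distance at most $\tau_j$. Prices $u\ge0$ are *near* $w$ if $\Delta_j(u,u^w)\le10R\tau_j$ for all $j$.

**Lemma 4.3:**

(i) If $T$ approximates $w$, $u\ge0$ and $\Delta_r(u,u[T])\le\tau_0$, then $u$ is near $w$.

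(ii) If $u$ is near $w$, then $\sum_iu_i\le1/2$, $0\le c(u)\le1/20$, and

$$|z_j(u)-z_j(u^w)|\le\tau_j/10,\qquad(s+2)\,|\mu_s(u)-\mu_s(u^w)|\le1/10 .$$

Moreover $|z_j(u)|\le R$, and $q_s(t,u)\ge0$ whenever $|t|\ge2R$.

**Proof:** (i) Moving the points of level $j$ changes $H_s(z_j(u^w))$ by at most $4R\tau_j$. By (4.1), the numbers $\Delta_j=\Delta_j(u[T],u^w)$ therefore satisfy

$$\Delta_j\le(1+4R^2)\Delta_{j-1}+8R\tau_j .$$

Since $\tau_j=100R^2\tau_{j-1}$, induction gives $\Delta_j\le9R\tau_j$. Adding $\tau_0$ proves (i).

(ii) The bounds on $z_j$ follow from (4.1). At $u^w$ we have $b_j\le1$ and $Y_s\le1+(R-1)^2\le R^2$. Thus $\sum_iu_i^w\le1/3$ and $c(u^w)\le1/49$. In passing to $u$, each of these changes by at most $10R\tau_r<10^{-3}$.

Next, $\mu_s$ changes by at most $11R\tau_r$, while $s+2\le2R$ and $22R^2\tau_r<1/10$. Finally, if $|t|\ge2R$, then (4.2) gives $q_s(t,u)\ge R^2-2>0$. ∥

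## 5. The Non-Convex Case

We give each family of inequalities its own small ball in the cube. Define

$$Q_{-1}=0,\qquad Q_0(t,u)=|t|^2-2,\qquad Q_s(t,u)=(s+2)\,q_s(t,u)\quad(1\le s\le2r).$$

The factors $s+2$ make the Lagrangean prefer the violated family of largest index. The function $Q_0$ supplies a column that would bring the master value close to $d$, but that column is not chosen until the count is complete.

Put $\nu=1/(4r+6)$ and $\gamma=\Lambda^{-2r-5}$. For $s=-1,\dots,2r$, let

$$\omega_s=(s+2)\nu,\qquad\xi_s=(\omega_s,\tfrac12,\dots,\tfrac12)\in X.$$

Given $0<h\le\nu/(8R)$, put $t_s(x)=(x-\xi_s)/h$. The *windows* $W_s=\{x:|t_s(x)|\le2R\}$ are disjoint subsets of $X$ on which $x_1\le1/2$.

We need univariate polynomials $\pi_{-1},\dots,\pi_{2r},\pi_*$ and an integer $\Pi\ge1$ such that, on $[0,1]$,

$$\pi_s\ge0,\qquad\sum_s\pi_s\le\Pi,\qquad0\le\pi_*\le1=\pi_*(1). \tag{5.1}$$

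With $M=300r^3\Pi h^{-2}$ and $\delta_{ss'}$ the Kronecker symbol, we also require

$$\pi_*(\omega)+\sum_{s'}|\pi_{s'}(\omega)-\delta_{ss'}|\le\frac{\gamma}{6M}\quad\text{whenever }|\omega-\omega_s|\le2Rh. \tag{5.2}$$

Appendix A gives two such choices of $h$ and the weights. Define $f$ and $g$ by the identity

$$f(x)+ug(x)=-c(u)+\sum_{s=-1}^{2r}\pi_s(x_1)\,Q_s(t_s(x),u)+2M\pi_*(x_1)\Big(1-\sum_iu_i\Big), \tag{5.3}$$

whose right side is affine in $u$. The starting set is $X_1=\{x^\circ,\xi_{-1}\}$, where $x^\circ=(1,\dots,1)$.

We first check the size of the data. Let $x\in X$ and $u\in U$. Then $Y_s\le24rR^2$, $|z_j|\le24rR$ and $|t_s(x)|\le\sqrt n/h$. Since $R\le1/h$ and $n\le r$, it follows that $|q_s|\le74r^2h^{-2}$, $|Q_s|\le296r^3h^{-2}$ and $c\le r$.

The first two terms on the right of (5.3) therefore total at most $M$ in absolute value. Evaluating them at the vertices of $U$ shows that they contribute at most $M$ to $|f|$ and at most $M/2$ to each $|g_i|$. Hence

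$$|f|\le3M,\qquad|g_i|\le3M,\qquad g_i(x^\circ)\le-3M/2. \tag{5.4}$$

Dividing the data by $3M$ thus gives a normalized problem. Division does not change the runs, so (2.3) holds. We work with the undivided data for now.

By (5.2),

$$|L(x,u)+c(u)-Q_s(t_s(x),u)|\le\gamma\qquad\text{for }x\in W_s,\ u\in U. \tag{5.5}$$

By (5.1) and Lemma 4.3(ii), if $u$ is near some word, then

$$L(x,u)+c(u)\ge0\qquad\text{for }x\in X\text{ outside all windows.} \tag{5.6}$$

**Lemma 5.1:** Every run on (5.3) from $X_1$ satisfies

$$L(u^K)+\tfrac12\le d\le d^K-\tfrac12\qquad\text{for }K=1,\dots,2^{r+1}-2 .$$

**Proof:** Let $w$ be the $K$-th word in the traversal, and let $k\ge1$ be its length. We show by induction that the points generated before iteration $K$ are exactly the points $\xi_s+ht$ with $t\in T_s$, for a list $T$ approximating $w$. For $K=1$ the list is empty.

*The master problem.* Put $\hat u=u[T]$, which is near $w$ by Lemma 4.3(i). By (5.5) and (5.6), $L(x,\hat u)\ge-c(\hat u)-\gamma$ for every $x\in X_K$. Since $u=u^K$ is optimal in (2.2),

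$$d^K=\min_{x\in X_K}L(x,u)\ge-c(\hat u)-\gamma\ge-0.1. \tag{5.7}$$

Let $\alpha=2\gamma+c(\hat u)-c(u)$. Applying (5.5) and (5.7) at $\xi_{-1}$ gives $\alpha\ge0$. Applying them at the generated points gives $Q_s(t,u)\ge-\alpha$, and hence $q_s(t,u)\ge-\alpha$, for $t\in T_s$. Lemma 4.1 now yields

$$\Delta_r(u,\hat u)\le4\Lambda^r\gamma\le\tau_0 .$$

So $u$ is near $w$.

*The Lagrangean problem.* Consider the function $L(\cdot,u)+c(u)$. It is non-negative outside the windows. By (4.2), (5.5) and Lemma 4.3(ii), its minimum on $W_s$ is within $0.11$ of

$$0\ \ (s=-1),\qquad-2\ \ (s=0),\qquad(s+2)\mu_s(u^w)\ \ (s\ge1).$$

By Lemma 4.2(i), the least of these numbers is $-(s(w)+2)\le-3$, and all the others exceed it by at least one. Thus $x^K\in W_{s(w)}$ and

$$L(u^K)\le-2.8. \tag{5.8}$$

Put $t=t_{s(w)}(x^K)$. Comparing $x^K$ with $\xi_{s(w)}+hz_k(u)$ in (5.5) gives $3|t-z_k(u)|^2\le2\gamma$. Therefore

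$$|t-z_k(u^w)|\le\sqrt\gamma+\tau_k/10\le\tau_k .$$

The gap is positive, so $x^K$ is added. By Lemma 4.2(ii), the enlarged list approximates $w^+$. This completes the induction.

*The dual value.* For $u\in U$, (5.5) gives $L(u)\le L(\xi_0,u)\le-2+\gamma$. For $u\ge0$ outside $U$, (5.4) gives $L(u)\le L(x^\circ,u)\le-3M$. At the prices of the empty word every $q_s$ is non-negative, so (5.5) and (5.6) show that $L$ is at least $-2.1$ there. Hence $-2.1\le d\le-1.9$, and the lemma follows from (5.7) and (5.8). ∥

We can now state the main result.

**Theorem 5.2:** There is an absolute constant $C\ge1$ with the following property. Let $n\ge1$, and let $m$ be a positive multiple of $2n$. There are a normalized problem (2.1) with rational coefficients and two starting points, and a number $\varepsilon>0$, such that every run satisfies

$$L(u^K)+\varepsilon\le d\le d^K-\varepsilon\qquad\text{for all }K\le2^{m/2}.$$

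The problem can be chosen to satisfy either one of the following.

(a) $D\le12m+14$, $\log_2(1/\varepsilon)\le Cm^2$, and each coefficient has at most $Cm^2$ bits.

(b) $D\le Cm^4$ and $1/\varepsilon\le Cn^2m^52^{m/n}$.

**Proof:** Take $\rho=m/(2n)$, divide the data (5.3) by $3M$, and put $\varepsilon=1/(6M)$. Since $2^{r+1}-2\ge2^{m/2}$, Lemma 5.1 gives the inequalities. The degree exceeds that of the weights by at most two. Parts (a) and (b) follow from the corresponding parts of Lemma A.1, because $\log(\Lambda^r)=O(r^2)$ and $R^2=n^22^{m/n}$. ∥

For fixed $n$, the convex bound (3.1) is polynomial in $m$ with either set of parameters.

**Corollary 5.3:** Fix $n$. There is a constant $c_n>0$ such that, for all sufficiently small $\varepsilon$, some normalized problem with $m\le n\log_2(1/\varepsilon)$ and $D=O(\log^4(1/\varepsilon))$ has $d^K-d\ge\varepsilon$ and $d-L(u^K)\ge\varepsilon$ in every run for all

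$$K\le c_n\big(\varepsilon\log^5(1/\varepsilon)\big)^{-n/2}.$$

On any normalized problem of that degree, $O(\varepsilon^{-n/2}\log^{8n}(1/\varepsilon))$ iterations suffice to obtain a gap below $\varepsilon$.

**Proof:** Use Theorem 5.2(b) with the largest $\rho$ for which $Cn^2(2n\rho)^54^\rho\le1/\varepsilon$. Then $2\rho\le\log_2(1/\varepsilon)$. By maximality, $4^\rho$ is at least a constant multiple of $1/(\varepsilon\log^5(1/\varepsilon))$, and $2^{m/2}=(4^\rho)^{n/2}$. The upper bound is Lemma 2.1. ∥

## 6. Phase One

The phase one procedure of [12; Section 4] chooses prices attaining

$$\sigma^K=\max\Big\{\min_{x\in X_K}ug(x):\ u\ge0,\ \sum_iu_i\le1\Big\}$$

and adds a minimizer of $u^Kg$ over $X$. It has found a feasible master when $\sigma^K=0$. While $\sigma^K>0$, homogeneity forces $\sum_iu_i^K=1$. Corollary 4.1 of [12] shows that the procedure is finite if a strictly feasible point exists. Here too convexity makes an exponential difference.

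**Theorem 6.1:**

(i) Suppose the $g_i$ are convex on $X$, have degree at most $D$, and satisfy $|g_i|\le1$ on $X$. If some $x^*\in X$ has $g_i(x^*)\le-\varepsilon<0$ for all $i$, then the number of phase one iterations with $\sigma^K>0$ is at most (3.1).

(ii) For every even $m\ge2$ there is a strictly feasible system of $m+1$ polynomial inequalities on $[0,1]$, of degree at most $12m+14$ and with coefficients of $O(m^2)$ bits, such that every phase one run from two prescribed points has $\sigma^K>0$ for all $K\le2^{m/2}$.

**Proof:** (i) Put $f=0$ and $d^K=\sigma^K$. While $\sigma^K>0$, we have $L(x^*,u^K)\le-\varepsilon$, and so $a^K\ge\varepsilon$. Relations (2.3), (3.2) and (3.3) hold, and the rest of the proof of Theorem 3.2 applies unchanged.

(ii) Take the undivided data (5.3) with $n=1$ and the weights of Lemma A.1(a). Put $\tilde g_0=f+1$ and $\tilde g_i=f+g_i+1$. When the prices $u_0,\dots,u_m$ sum to one,

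$$\sum_{i=0}^mu_i\tilde g_i(x)=L(x,u)+1,\qquad u=(u_1,\dots,u_m).$$

By (5.5), every $\tilde g_i(\xi_0)$ is at most $-1+\gamma<0$.

Now repeat the induction of Lemma 5.1. The prices $\hat u$ sum to at most $1/2$, so they can be completed by a price $u_0$. This gives $\sigma^K\ge1-c(\hat u)-\gamma>0$. The optimal prices therefore sum to one, and their part $u$ lies in $U$ and satisfies (5.7) with $d^K=\sigma^K-1$. The induction used nothing else about the choice of $u$. ∥

## 7. Concluding Remarks

The convergence theorem of [12] needs no convexity, but it cannot be strengthened to a polynomial iteration bound, even for polynomial data in one variable with a well separated interior point. For convex polynomial data on a cube of fixed dimension, normalized in the same way, such a bound does hold.

Our lower bounds concern the algorithm as stated in [12], and the starting points are part of the example. They do not cover stabilized masters or rules that add several columns at once. We also do not know whether the power $n$ of the logarithm in (3.1) is necessary.

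## Appendix A

We construct the weights used in Section 5. All implied constants are absolute. Note that $\log R=O(r)$ and $\log(1/\gamma)=O(r^2)$.

**Lemma A.1:** Conditions (5.1) and (5.2) can be met, with $1/h$ an integer, $h\le\nu/(8R)$ and rational weights, in each of the following ways.

(a) The weights have degree at most $24r+12$. The number $M$, and the coefficients of the weights written over a common denominator, have $O(r^2)$ bits.

(b) The weights have degree $O(r^4)$, and $M=O(r^5R^2)$.

**Proof:** (a) Let $l_s$ be the Lagrange polynomial of degree $2r+1$ with $l_s(\omega_{s'})=\delta_{ss'}$. Put

$$\pi_s=\big(1-(1-l_s)^3\big)^4,\qquad\pi_*(\omega)=\prod_s\Big(\frac{\omega-\omega_s}{1-\omega_s}\Big)^4 .$$

Since every $\omega_s\le1/2$, we have $0\le\pi_*\le1=\pi_*(1)$ on $[0,1]$. The nodes are consecutive multiples of $\nu$, so all coefficients have $O(r\log(r+1))$ bits over a common denominator. Thus (5.1) holds with $\log\Pi=O(r\log(r+1))$.

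The polynomials $\pi_*$ and $\pi_{s'}-\delta_{ss'}$ vanish to order at least three at $\omega_s$. By Taylor's formula, the left side of (5.2) is at most $A(2Rh)^3$, where $A$ is independent of $h$ and $\log A=O(r\log(r+1))$. The right side equals $\gamma h^2/(1800r^3\Pi)$. Hence (5.2) holds when $1/h$ is a suitable power of two with $\log(1/h)=O(r^2)$.

(b) Take $h=\nu/(8R)$ and $\Pi=1$, so that $M=O(r^5R^2)$. Let

$$G=\lceil8\nu^{-2}\ln(30M/\gamma)\rceil=O(r^4).$$

Let $Z$ be binomial with $G$ trials and success probability $\omega$. Define $\pi_s(\omega)$ as the probability that $\omega_s$ is the node nearest to $Z/G$, with ties going to the left, and put $\pi_*(\omega)=\omega^G$. These are polynomials of degree at most $G$, and they satisfy (5.1).

Hoeffding's inequality [8] states that $\Pr(|Z/G-\omega|\ge a)\le2e^{-2Ga^2}$. If $|\omega-\omega_s|\le2Rh=\nu/4$, it gives $1-\pi_s(\omega)\le2e^{-G\nu^2/8}$. For such $\omega$ we also have $\pi_*(\omega)\le2^{-G}$. Since the $\pi_s$ sum to one, the left side of (5.2) is at most $5e^{-G\nu^2/8}\le\gamma/(6M)$. ∥
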